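\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Space-Time Multigrid for DG-SEM for Linear Advection at All CFL Numbers: Two-Grid Bounds and a Uniformly Convergent V-Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze multigrid solvers for linear advection, discretized on a uniform time grid by a discontinuous Galerkin spectral element method of degree $p$. For a two-grid method with block Jacobi smoothing and first order upwinding in space, Versbach, Birken, Linders and Gassner computed convergence factors of $0.5$ ($p=0$) and $0.375$ ($p=1$) on fixed grids at high CFL numbers $\mu$. We prove that for every $p\ge1$ the supremum of this factor over all grids grows at least like $\mu^{1/(2p)}$.

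We then consider two-grid cycles of bounded reach in time that coarsen by a factor $m$, with a rational function of the spatial operator as coarse propagator. The smallest degree that yields a given factor $q\le1/2$ at all CFL numbers is of order $m^{(2p+1)/(2p+2)}$.

Finally, for every $p\ge0$ and $q\in(0,1)$ we construct a V-cycle of reduction type that converges with rate $q$ for every linear, time-independent, energy stable spatial discretization, whatever the step size and the number $N$ of time slabs. One cycle takes $O(N)$ solves of the size of one slab, in $O(\log N)$ parallel rounds, with constants depending only on $p$ and $q$.
\end{abstract}

\noindent\textbf{\textit{Keywords:}} local Fourier analysis, space-time multigrid, DG-SEM, linear advection, rational approximation\\
\textbf{\textit{Mathematics Subject Classification 2020:}} 65M55, 65M22, 65M60, 41A20

\section{Introduction}

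Space-time discontinuous Galerkin (DG) methods are implicit, of high order, and allow many time steps to be treated at once. To exploit this, one needs a solver whose convergence does not deteriorate on fine meshes or long time intervals. For parabolic equations, the space-time multigrid method of Gander and Neum\"uller \cite{GN} is very effective. Hyperbolic equations are harder, because errors travel for a long time without being damped.

The usual tool for studying such solvers is the local Fourier analysis (LFA) \cite{Brandt77}. Versbach, Birken, Linders and Gassner \cite{VBLG} applied it to the advection equation, with upwind finite volumes in space and a DG spectral element method (DG-SEM) of degree $p$ in time. They derived the two-grid symbol for a block Jacobi smoother and evaluated it on grids with $8$ time slabs and up to $1024$ cells. At high CFL numbers they found the factors $0.5$ for $p=0$ and $0.375$ for $p=1$. This leaves open what happens on finer grids, for higher degrees and on more levels.

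It is known that smooth characteristic components are poorly corrected by rediscretized coarse operators \cite{Brandt81,Yavneh}. For parareal and multigrid reduction in time (MGRIT) \cite{MGRIT}, the two-level factor is available in closed form \cite{GV,DFKM}, and its dependence on the Runge-Kutta method is studied in \cite{FS}. De Sterck et al.\ \cite{DFKM,DFKS} showed that MGRIT with rediscretization is not robust for several advection schemes. The remedy in \cite{DFKS} is a corrected semi-Lagrangian coarse operator for constant wave speed. Multilevel MGRIT bounds in terms of eigenvalues are given in \cite{Hess}, and rational coarse propagators are optimized for parabolic problems in \cite{JLZ}. Outside the multigrid class, $\alpha$-circulant preconditioning converges uniformly \cite{WZZ}. It uses a global transform in time and needs only one round of spatial solves per iteration.

In this article we determine how large a rational coarse operator must be for multigrid to be robust, and we construct a robust V-cycle. First, for $p\ge1$ the two-grid factor of the method of \cite{VBLG}, taken over all grids, is at least $c\mu^{1/(2p)}$ at large CFL numbers $\mu$ (Theorem \ref{ThmJacobi}). Second, for cycles of bounded reach in time and coarsening factor $m$, a rational coarse propagator needs a degree of order $m^{(2p+1)/(2p+2)}$, and this order is attained (Theorem \ref{ThmDegree}). The lower bound holds for all smoothers and transfer operators of bounded reach. Third, since this exponent is below one, the work can be summed over the levels. We obtain a V-cycle with linear work and any prescribed convergence rate (Theorem \ref{ThmV}).

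The V-cycle solves the same discrete equations as \cite{VBLG}, but uses the relaxation and transfers of MGRIT with new coarse operators. Its error bound holds for the initial value problem and for every linear, time-independent, energy stable spatial operator. This operator may be non-normal or skew-adjoint, and its characteristics are not used. We are not aware of an earlier level-independent bound for a V-cycle in time with linear work that covers this class.

Section \ref{SecProblem} presents the discretization and the cycles, and section \ref{SecPrelim} collects stability results and notation. The Fourier symbols are given in section \ref{SecSymbols}. In section \ref{SecCoarse} we construct the coarse operators. Sections \ref{SecTwoGrid} and \ref{SecMultigrid} contain the two-grid and the multigrid analysis, and section \ref{SecConclusions} concludes.

\section{Problem Description}\label{SecProblem}

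We consider a semidiscrete problem $u'+Au=b$ on a finite-dimensional complex Hilbert space. The operator $A$ does not depend on time and is \emph{energy stable}:
\[
\re\langle Av,v\rangle\ge0\qquad\text{for all }v.
\]
Examples are upwind DG discretizations of constant coefficient advection in any dimension, with periodic or inflow boundary conditions, and all skew-adjoint discretizations. We use a uniform step $\Delta t$ and put $Z=\Delta t\,A$.

The \emph{model problem} is that of \cite{VBLG}: $u_t+au_x=0$ with $a>0$, periodic in space, with first order upwinding. With $\mu=a\Delta t/\Delta x$, the eigenvalue of $Z$ at the spatial frequency $\theta$ is
\begin{equation}\label{zeta}
\zeta=\mu(1-e^{-\ii\theta}).
\end{equation}
Throughout, $p\ge0$ is the degree in time and
\[
k:=2p+2,\qquad \HH:=\{\zeta\in\mathbb C:\re\zeta\ge0\}.
\]
Positive constants $c,C$, and those implied by $\asymp$, depend only on $p$ unless stated otherwise.

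\subsection{Discretization}

We identify a polynomial of degree $p$ on $[0,1]$ with its values at the $p+1$ Legendre-Gauss-Lobatto (LGL) nodes. Let $\mathbf M$ be the diagonal matrix of quadrature weights, $\mathbf D$ the differentiation matrix, and $\mathbf e_-,\mathbf e_+$ the first and last unit vectors. By summation by parts, the DG-SEM matrices are
\[
\mathbf K=\mathbf e_+\mathbf e_+^T-\mathbf D^T\mathbf M=\mathbf M\mathbf D+\mathbf e_-\mathbf e_-^T,\qquad \mathbf C=\mathbf e_-\mathbf e_+^T .
\]
For $p=0$ we take $\mathbf M=\mathbf K=\mathbf C=1$. The space-time system is
\begin{equation}\label{full}
(\mathbf K\otimes I+\mathbf M\otimes Z)\mathbf u^n-(\mathbf C\otimes I)\mathbf u^{n-1}=\mathbf b^n,\qquad n=1,\dots,N,
\end{equation}
where $\mathbf u^0=0$ and the initial value is included in $\mathbf b^1$. Define
\[
R(\zeta)=\mathbf e_+^T(\mathbf K+\zeta\mathbf M)^{-1}\mathbf e_-,\qquad \Phi=R(Z).
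\]
The end values $U_n=(\mathbf e_+^T\otimes I)\mathbf u^n$ satisfy
\begin{equation}\label{reduced}
(LU)_n:=U_n-\Phi U_{n-1}=f_n,\qquad U_0=0,
\end{equation}
where $f_n$ is the end value of $(\mathbf K\otimes I+\mathbf M\otimes Z)^{-1}\mathbf b^n$.

We measure work in \emph{slab solves}, that is, solves with a matrix
\begin{equation}\label{slab}
(\mathbf K-\alpha\mathbf C)\otimes I+\mathbf M\otimes Z,\qquad \alpha\in\mathbb C,\ |\alpha|<1 .
\end{equation}
For $\alpha=0$ this is the block inverted by the smoother of \cite{VBLG}. With right-hand side $\mathbf e_-\otimes v$, the solution has the end value $\Phi(I-\alpha\Phi)^{-1}v$. So one slab solve applies $\Phi$ or $(I-\alpha\Phi)^{-1}$. A \emph{round} is a set of independent slab solves. Passing from \eqref{full} to \eqref{reduced} takes one round of $N$ solves, and so does recovering the $\mathbf u^n$ from the $U_n$.

\subsection{Multigrid Solvers}

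The \emph{Jacobi cycle} is the two-grid method of \cite{VBLG} for the model problem. It applies $\nu_1$ pre- and $\nu_2$ post-smoothing steps of block Jacobi with damping $\omega$ to \eqref{full}. The coarse operator is the same discretization with step $2\Delta t$, on the same spatial mesh (semi-coarsening) or on pairwise agglomerated cells (full coarsening). The temporal prolongation $\mathbf P$ is the $L_2$ projection. As the spaces are nested, it evaluates a coarse polynomial at the nodes of the two fine slabs. The temporal restriction is $\mathbf P^T$. Other transfers, such as those obtained by mixing exact and lumped mass matrices, are covered by Theorem \ref{ThmJacobi}(b).

The \emph{reduction cycle} is MGRIT with F-relaxation \cite{MGRIT}, applied to \eqref{reduced}. It has a coarsening factor $m\ge2$ and levels $\ell=0,\dots,\ell_*$, where $0$ is the finest and $m^{\ell_*}$ divides $N$. Level $\ell$ has $N/m^\ell$ unknown vectors and the operator
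\[
(L_\ell V)_n=V_n-\Phi_\ell V_{n-1},\qquad V_0=0,\qquad \Phi_\ell=g_\ell(\Phi).
\]
Here $g_0(r)=r$, and the rational functions $g_1,g_2,\dots$ are to be chosen. We put $B_{\ell_*}=L_{\ell_*}^{-1}$, and for $\ell<\ell_*$ we define $V=B_\ell f$ in three steps.
\begin{enumerate}
\item Relax and restrict: $f^c_i=\sum_{j=0}^{m-1}\Phi_\ell^jf_{mi-j}$.
\item Compute the coarse correction $V^c=B_{\ell+1}f^c$.
\item Inject and relax: $V_{mi}=V^c_i$, and $V_n=f_n+\Phi_\ell V_{n-1}$ if $m\nmid n$.
\end{enumerate}
The iteration is $U^{(j+1)}=U^{(j)}+B_0(f-LU^{(j)})$.

\section{Preliminaries}\label{SecPrelim}

\subsection{DG-SEM and Lobatto IIIC Methods}

For $p=0$ we have $R(\zeta)=1/(1+\zeta)$. For $p\ge1$, DG-SEM is equivalent to the Lobatto IIIC method, whose stability function is known.

\begin{theorem}[\cite{VLKB,HW}]\label{Lobatto}
For $p\ge1$, $R$ is the $(p-1,p+1)$-Pad\'e approximant of $e^{-\zeta}$. It has exact degree $p+1$ and no poles in $\HH$, and
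\[
R(\zeta)=e^{-\zeta}\bigl(1+c_p\zeta^{k-1}+O(\zeta^{k})\bigr),\qquad c_p\ne0 .
\]
\end{theorem}

\begin{lemma}\label{Dissipation}
We have $|R|<1$ on $\HH\setminus\{0\}$, and $1-|R(\zeta)|\asymp\re\zeta+|\zeta|^k$ for small $\zeta\in\HH$. There is $\kappa=\kappa(p)\in(0,1]$ such that
\begin{equation}\label{kappa}
1-|r|\ge\kappa|1-r|^k\qquad\text{for all }r\in\Omega:=R(\HH).
\end{equation}
\end{lemma}

\begin{proof}
Write $R=P/Q$ in lowest terms. The polynomial $|Q(\ii y)|^2-|P(\ii y)|^2$ is even, has degree $k$ and a positive leading coefficient, and is $O(y^{k-1})$ at $0$. Hence it is a positive multiple of $y^k$. By the maximum principle and $R(\infty)=0$, $|R|$ is bounded away from $1$ on $\HH$ outside any neighborhood of $0$. Near $0$ we have $-\log|R(\ii y)|\asymp y^k$ and $\partial_x\log|R(x+\ii y)|=-1+o(1)$. This gives the second claim. Together with $|1-R(\zeta)|=O(|\zeta|)$ we obtain \eqref{kappa}.
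\end{proof}

Comparing degrees shows that $\det(\mathbf K+\zeta\mathbf M)$ is a constant multiple of $Q$. Moreover,
\[
\det(\mathbf K-\alpha\mathbf C+\zeta\mathbf M)=(1-\alpha R(\zeta))\det(\mathbf K+\zeta\mathbf M).
\]
The spectrum of $Z$ lies in $\HH$, so the matrices \eqref{slab} are invertible. To pass from symbols to non-normal operators we use von Neumann's inequality.

\begin{theorem}[{\cite[Section IV.11]{HW}}]\label{Neumann}
If $Z$ is energy stable and $h$ is rational and bounded on $\HH$, then $\|h(Z)\|\le\sup_{\HH}|h|$.
\end{theorem}

\subsection{Definitions and Notation for the Local Fourier Analysis}

Consider the model problem and a coarsening factor $m$. The $m$ temporal harmonics of a frequency $\theta_t$ span the sequences with $\mathbf u^{n-m}=w\,\mathbf u^n$, where $w=e^{-\ii m\theta_t}$. We use the values on $m$ consecutive slabs as coordinates. The symbol of \eqref{full} is then the $m\times m$ block matrix
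\[
\cL(\zeta,w)=\begin{pmatrix}\mathbf K+\zeta\mathbf M&&-w\mathbf C\\-\mathbf C&\ddots&\\&-\mathbf C&\mathbf K+\zeta\mathbf M\end{pmatrix}.
\]
For \eqref{reduced}, one replaces $\mathbf K+\zeta\mathbf M$ by $1$ and $\mathbf C$ by $R(\zeta)$. If a cycle couples several spatial harmonics, $\cL$ denotes the direct sum over them. We put
\[
F:=R(\zeta)^m .
\]
If $F\neq0$, then $\cL$ is singular at $w=1/F$, since the homogeneous recursion has a nonzero solution with $\mathbf u^{n+m}=F\mathbf u^n$.

\begin{definition}\label{DefReach}
Let $\cM(\theta,w)$ be the symbol of the error propagator of a two-grid cycle. Its \emph{convergence factor} $\varrho$ is the supremum of the spectral radius $\rho(\cM(\theta,w))$ over $\theta\ne0$ and $|w|=1$, poles being omitted.

The cycle has \emph{reach} $J\in\mathbb N_0$ and \emph{coarse multiplier} $G=G(\theta)$, with $|G|\le1$, if for every $\theta\ne0$
\[
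\cM=I-\mathcal B\cL,
\]
where $(1-wG)\mathcal B$ is a Laurent polynomial in $w$ with no power above $w^J$.
\end{definition}

Thus $G$ is the amplification factor of one coarse step, and the rest of the cycle carries information forward over at most $J$ coarse slabs. The size of the coefficients of $\mathcal B$ is not restricted. When $\cM$ is continuous, as for the Jacobi cycle, $\varrho$ is also the supremum over the frequencies with $\theta\ne0$ of all finite periodic grids.

\section{Fourier Symbols}\label{SecSymbols}

We begin with the symbol derived in \cite[Section 4]{VBLG}, written in our coordinates. Let $m=2$ and $\nu=\nu_1+\nu_2$. For semi-coarsening put
\[
\cL=\cL(\zeta,w),\qquad \mathcal P=\mathbf P,\qquad \zeta_H=\zeta.
\]
For full coarsening, where $|\theta|\le\pi/2$, put $\zeta'=\mu(1+e^{-\ii\theta})$ and
\[
\cL=\cL(\zeta,w)\oplus\cL(\zeta',w),\qquad
\mathcal P=\frac12\begin{pmatrix}(1+e^{\ii\theta})\mathbf P\\(1-e^{\ii\theta})\mathbf P\end{pmatrix},\qquad
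\zeta_H=\frac\mu2(1-e^{-2\ii\theta}).
\]
Let $\mathcal D$ be the block diagonal of $\cL$, and let $\cS=I-\omega\mathcal D^{-1}\cL$ and $\mathbf A_H=\mathbf K+2\zeta_H\mathbf M$. The symbol of the Jacobi cycle is
\begin{equation}\label{JacobiSymbol}
\cM=\cS^{\nu_2}\bigl(I-\mathcal P\cL_H^{-1}\mathcal P^*\cL\bigr)\cS^{\nu_1},\qquad \cL_H=\mathbf A_H-w\mathbf C .
\end{equation}

\begin{lemma}[Jacobi cycle]\label{JacobiReach}
The Jacobi cycle has reach $\nu+1$ and coarse multiplier $G=R(2\zeta_H)$.
\end{lemma}

\begin{proof}
The Sherman-Morrison formula gives
\begin{equation}\label{SM}
\cL_H^{-1}=\mathbf A_H^{-1}+\frac{w\,\phi\psi^T}{1-wG},\qquad \phi=\mathbf A_H^{-1}\mathbf e_-,\quad \psi^T=\mathbf e_+^T\mathbf A_H^{-1}.
\end{equation}
Furthermore,
\begin{equation}\label{Y}
\cS^\nu=I-\mathcal Y\cL,\qquad \mathcal Y=\omega\sum_{j=0}^{\nu-1}\cS^j\mathcal D^{-1}.
\end{equation}
So we can take $\mathcal B=\mathcal Y+\cS^{\nu_2}\mathcal P\cL_H^{-1}\mathcal P^*(I-\omega\cL\mathcal D^{-1})^{\nu_1}$. The claim follows because $\cL$ and $\cS$ are affine in $w$.
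\end{proof}

The reduction cycle is the exact inverse of a perturbed operator, for any number of levels.

\begin{lemma}[Reduction cycle]\label{Inverse}
We have $B_0=(L+\Gamma)^{-1}$, where
\[
(\Gamma V)_n=\sum_{1\le\ell\le\ell_*,\ m^\ell\mid n}E_\ell V_{n-m^\ell},\qquad E_\ell=\Phi_{\ell-1}^m-\Phi_\ell .
\]
\end{lemma}

\begin{proof}
We use induction on $\ell_*$, the case $\ell_*=0$ being trivial. Let $V=B_0f$. If $m\nmid n$, then $(LV)_n=f_n$ by step 3. By steps 1 and 3,
\[
(LV)_{mi}=V_i^c-\Phi^mV^c_{i-1}-f_i^c+f_{mi}.
\]
By induction, $f_i^c=V_i^c-\Phi_1V_{i-1}^c+(\Gamma^cV^c)_i$, where $\Gamma^c$ collects the terms with $\ell\ge2$. Inserting this gives $(LV)_{mi}+E_1V_{mi-m}+(\Gamma^cV^c)_i=f_{mi}$.
\end{proof}

\begin{corollary}[cf.\ \cite{GV,DFKM}]\label{TwoLevel}
Let $\ell_*=1$, and suppose that $G=g_1(R(\zeta))$ satisfies $|G|<1$ for $\theta\ne0$. Then the reduction cycle has reach $1$ and coarse multiplier $G$, and $\varrho=\sup_{\theta\ne0}|F-G|/(1-|G|)$.
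\end{corollary}

\begin{proof}
The symbol of $\Gamma$ has the single entry $w(F-G)$, in position $(m,m)$. The symbol of $L+\Gamma$ contains $w$ only in its last column. Its determinant is $1-wG$ and its $(m,m)$ cofactor is $1$. Cramer's rule gives the reach, and it shows that the only possibly nonzero eigenvalue of $\cM$ is $w(F-G)/(1-wG)$.
\end{proof}

\section{Coarse-Grid Analysis}\label{SecCoarse}

Corollary \ref{TwoLevel} suggests measuring the error of a coarse step against the dissipation of the $m$ fine steps that it replaces.

\begin{definition}
Let $0<\varepsilon\le1$. A rational function $g$ without poles in the closed unit disc is an \emph{$\varepsilon$-approximation of $r^m$} if
\[
|r^m-g(r)|\le\varepsilon(1-|r|^m)\qquad\text{for all }r\in\Omega .
\]
\end{definition}

Such a function satisfies $|g|\le1$ on $\Omega$. From \eqref{kappa} and $1-e^{-t}\ge\frac12\min\{1,t\}$ we get
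\begin{equation}\label{weight}
1-|r|^m\ge\tfrac12\min\{1,\kappa m|1-r|^k\},\qquad r\in\Omega .
\end{equation}
On $\Omega$, the function $r^m$ is small once $|1-r|\gg m^{-1/k}$, and it oscillates about $m^{1-1/k}$ times before that. We give two constructions that exploit this. The first has the optimal degree. The second has a slightly larger degree and is designed for parallel evaluation.

\subsection{Pad\'e Approximation}

\begin{lemma}\label{Blaschke}
Let $1\le n<m$. There is a Blaschke product $g$ of degree $n$ with $g(r)-r^m=O((r-1)^{2n+1})$. Its zeros $z_1,\dots,z_n$ satisfy $|1-z_j|\ge n/(2m)$.
\end{lemma}

The proof uses two classical devices: the link between Pad\'e approximation and Gauss quadrature, and the Laguerre-Stieltjes relation for zeros \cite{Szego}.

\begin{proof}
Put $x=(1-r)/(1+r)$, which maps the unit disc onto $\re x>0$. Let $e^{\ii\vartheta_j}$ be the $m$ roots of $\xi^m=-1$, and let $t_j=\cot(\vartheta_j/2)$. The $t_j$ are distinct and sum to zero, so
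\[
\frac{1-r^m}{1+r^m}=\frac1m\sum_{j=1}^m\frac{e^{\ii\vartheta_j}+r}{e^{\ii\vartheta_j}-r}
=\sum_{j=1}^m\frac{1+t_j^2}{m}\,\frac{x}{1-\ii t_jx}.
\]
The right-hand side is the integral of $(1/x-\ii t)^{-1}$ against a positive measure with $m$ real atoms. Let $T$ be its $n$-point Gauss quadrature. Then $T$ has degree $n$, has positive real part for $\re x>0$, and is imaginary on the imaginary axis. The quadrature error is $O(x^{2n+1})$. Hence $g=(1-T)/(1+T)$ is a Blaschke product of degree $n$ with the stated order of contact.

Write $g=P/Q$ in lowest terms and let $W=mPQ+r(PQ'-P'Q)$. Then $(r^m/g)'=r^{m-1}W/P^2$. So $W$ vanishes to order $2n$ at $r=1$, and it is not identically zero because $n<m$. As $\deg W\le2n$, it is a nonzero multiple of $(r-1)^{2n}$. At a zero $z$ of $P$,
\[
W(z)=-zP'(z)Q(z),\qquad W'(z)=\bigl((m-1)P'(z)-zP''(z)\bigr)Q(z).
\]
Thus $z$ is nonzero and simple, and $W'(z)/W(z)=2n/(z-1)$ becomes
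\[
2\sum_{z_j\ne z}\frac{z-1}{(z-1)-(z_j-1)}=2n-(m-1)\frac{1-z}{z}.
\]
Choose $z$ closest to $1$. Since $\re\frac{u}{u-v}\le\frac12$ whenever $|u|\le|v|$ and $u\neq v$, the left-hand side has real part at most $n-1$. Therefore
\[
(m-1)|1-z|\ge(n+1)|z|\ge(n+1)(1-|1-z|),
\]
and $|1-z|\ge(n+1)/(m+n)\ge n/(2m)$.
\end{proof}

\begin{lemma}\label{Pade}
Let $0<\varepsilon\le1$, $\Lambda=\log(4/\varepsilon)$ and $n=\lceil16(3\Lambda/\kappa)^{1/k}m^{1-1/k}\rceil$. If $n<m$, then the function $g$ of Lemma \ref{Blaschke} is an $\varepsilon$-approximation of $r^m$.
\end{lemma}

\begin{proof}
Put $\sigma=n/(2m)$, $\sigma_0=\sigma/8$ and $\eta=|1-r|$. Then $\kappa m\sigma_0^k\ge3\Lambda$. Since $\sigma_0<1/16$, we also have $n=16m\sigma_0\ge16^km\sigma_0^k\ge\max\{k,\Lambda\}$.

In the complex disc $\eta\le\sigma/2$ we have $|r-z_j|\le\frac32|1-z_j|$ and $|1-\bar z_jr|\ge\frac12|1-z_j|$. So $|g|\le3^n$ there, and $|r|^m\le e^{n/4}\le3^n$. For $\eta\le\sigma_0$, the Schwarz lemma gives
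\[
|r^m-g(r)|\le2\cdot3^n\Bigl(\frac{2\eta}\sigma\Bigr)^{2n+1}
=\frac12\Bigl(\frac3{16}\Bigr)^n\Bigl(\frac\eta{\sigma_0}\Bigr)^{2n+1}
\le\frac\varepsilon2\Bigl(\frac\eta{\sigma_0}\Bigr)^k .
\]
For $r\in\Omega$ this is at most $\varepsilon(1-|r|^m)$, by \eqref{weight} and $\kappa m\sigma_0^k\ge1$.

Now let $r\in\Omega$ and $\eta\ge\sigma_0$. We use the identities
\[
\Bigl|\frac{r-z_j}{1-\bar z_jr}\Bigr|^2=1-\frac{(1-|r|^2)(1-|z_j|^2)}{|1-\bar z_jr|^2},\qquad
\sum_j\frac{1-|z_j|^2}{|1-z_j|^2}=\frac{g'(1)}{g(1)}=m,
\]
and the bound $|1-\bar z_jr|\le|1-z_j|+\eta\le|1-z_j|(1+\eta/\sigma)$. With \eqref{kappa} they yield
\[
|g(r)|^2\le\exp\Bigl(-\frac{\kappa m\eta^k}{(1+\eta/\sigma)^2}\Bigr)
\le\exp\Bigl(-\frac{64}{81}\kappa m\sigma_0^k\Bigr)\le e^{-2\Lambda}.
\]
In the middle step we used that $\eta^k/(1+\eta/\sigma)^2$ is increasing for $k\ge2$. Also $|r|^m\le e^{-3\Lambda}$. So $|g(r)|$ and $|r|^m$ are both at most $\varepsilon/4$, and $|r^m-g(r)|\le\varepsilon/2\le\varepsilon(1-|r|^m)$.
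\end{proof}

\subsection{Parallel Evaluation}

Partial fractions of high order Pad\'e approximants can have very large coefficients. The next construction keeps them polynomially bounded. It starts from the trapezoidal rule for a Cauchy integral, which also underlies $\alpha$-circulant methods \cite{GW,WZZ} and some time-parallel rational exponential integrators \cite{SSL}; see also \cite{HBMW}. We keep only the nodes near $r=1$ and insert a factor that makes the error vanish to order $k$ there.

\begin{lemma}\label{Contour}
There is $C_0=C_0(p)$ with the following property. For $0<\varepsilon\le1$ and $m\ge C_0/\varepsilon$, there is an $\varepsilon$-approximation $g$ of $r^m$ such that $g(\Phi)v$ can be computed in $k+1$ rounds with at most
\[
C\varepsilon^{-1/k}m^{1-1/k}\log(2m/\varepsilon)
\]
slab solves and vector operations. The coefficients in this computation are at most $Cm^k$ in modulus, and the resolvents $(I-\alpha\Phi)^{-1}$ have norm at most $2m$.
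\end{lemma}

\begin{proof}
Let $C_0\ge2/\kappa$, to be fixed below, and put
\[
\sigma=\Bigl(\frac{C_0}{\varepsilon m}\Bigr)^{1/k}\in\Bigl[\frac1m,1\Bigr],\qquad \chi(r)=\frac{1-r}{1+\sigma-r}.
\]
On the closed unit disc, $|\chi|\le\min\{1,|1-r|/\sigma\}$. Since $\kappa m\sigma^k\ge1$, \eqref{weight} gives
\begin{equation}\label{chi}
|\chi(r)|^k\le2(1-|r|^m),\qquad r\in\Omega .
\end{equation}
Split $r^m\chi^{-k}=h_0+h_1$, where $h_0$ is a polynomial and $h_1=\sum_{j=1}^k\beta_j(1-r)^{-j}$. Fix $r\in\Omega$. By Cauchy's formula, to which $h_1$ contributes nothing, $h_0(r)$ is the mean of $\xi^m\Psi(\xi)$ over the circle $|\xi|=e^{1/m}$, where
\[
\Psi(\xi)=\frac{\chi(\xi)^{-k}}{1-r/\xi}.
\]
For an integer $d\ge2$, consider the $dm$ nodes $\xi_j=e^{1/m+2\pi\ii j/(dm)}$ and define
\[
\tilde h_0(r)=\frac1{dm}\sum_{|\arg\xi_j|\le\sigma}\frac{\xi_j^m\chi(\xi_j)^{-k}}{1-r/\xi_j},\qquad
g=\chi^k(\tilde h_0+h_1).
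\]
The poles of $g$ lie among the $\xi_j$ and $1+\sigma$, and $r^m-g=\chi^k(h_0-\tilde h_0)$. By \eqref{chi}, it suffices to prove $|h_0(r)-\tilde h_0(r)|\le\varepsilon/2$.

\emph{Quadrature error.} On the annulus $\frac1{2m}\le\log|\xi|\le\frac3{2m}$, both $|\xi-r|$ and $|\xi-1|$ are at least $1/(2m)$. So $\xi^m\Psi$ is analytic and bounded by $Cm^{k+1}$ there. By Cauchy's estimates for the Laurent coefficients, the trapezoidal rule with all $dm$ nodes has error at most $Cm^{k+1}e^{-d/2}$. This is at most $\varepsilon/4$ for some $d\le C\log(2m/\varepsilon)$.

\emph{Omitted nodes.} They lie on an arc where $|1-\xi|\ge\sigma/2$, so that $|\chi(\xi)|^{-k}\le3^k$. On this arc, $|\xi-r|\ge\kappa(\sigma/4)^k$. For $|1-r|\le\sigma/4$ this follows from the triangle inequality, and otherwise from \eqref{kappa}. Hence $|\Psi|\le C\sigma^{-k}$ on the arc.

On the circle, the real and imaginary parts of $\Psi$ agree with rational functions of degree at most $2k+2$. Each is therefore constant or takes every value at most $2k+2$ times. So the total variation of $\Psi$ on the arc is also at most $C\sigma^{-k}$. The sequence $\xi_j^m=e^{1+2\pi\ii j/d}$ has partial sums bounded by $ed$. Summation by parts bounds the omitted part of the rule by
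\[
\frac{Cd\sigma^{-k}}{dm}=\frac{C\varepsilon}{C_0}.
\]
Here $C$ is independent of $C_0$, and we fix $C_0$ so that this is at most $\varepsilon/4$.

\emph{Cost.} The vector $\tilde h_0(\Phi)v$ takes one round of at most $dm\sigma/\pi+1$ solves, with coefficients at most $e(1+m)^k$. Moreover,
\[
\chi^kh_1=\sum_{j=1}^k\beta_j\sigma^{-j}\chi^{k-j}(1-\chi)^j
\]
is a polynomial of degree at most $k$ in $\chi$. Horner's scheme thus gives $g(\Phi)v$ with $k$ further solves. Cauchy's estimate on $|1-r|=1/m$ gives $|\beta_j|\le Cm^{k-j}$, so the coefficients of this polynomial are at most $Cm^k$. Finally, $\|\Phi\|\le1$ by Theorem \ref{Neumann}, and $1-|\alpha|\ge1/(2m)$ in every solve.
\end{proof}

\section{Two-Grid Analysis}\label{SecTwoGrid}

\subsection{A Lower Bound for Cycles of Finite Reach}

The convergence factor controls the pseudo-hyperbolic distance
\[
\delta(F,G)=\frac{|F-G|}{|1-\bar GF|}
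\]
between the fine and the coarse multiplier.

\begin{lemma}\label{Barrier}
A cycle with reach $J$ and coarse multiplier $G$ satisfies
\[
\varrho\ge|F|^J\delta(F,G)
\]
at every frequency $\theta\ne0$ with $F\ne0$.
\end{lemma}

\begin{proof}
We may assume $F\ne G$ and $\varrho<\infty$. Note that $|F|<1$. The rational matrix function
\[
\mathcal N(w)=w^{-J}\,\frac{1-wG}{w-\bar G}\,\cM(\theta,w)
\]
is bounded at infinity, and its only possible poles are $0$ and $\bar G$. The scalar factor has modulus $1$ on $|w|=1$. So if $d$ is the size of the matrix, $|\tr\mathcal N(w)^j|\le d\varrho^j$ on the unit circle for all $j\ge1$, with at most one exceptional point. In particular, $\tr\mathcal N^j$ has no pole on the circle. By the maximum principle the bound holds for all $|w|>1$. Since $\rho(X)=\limsup_j|\tr X^j|^{1/j}$ for every matrix $X$, we obtain $\rho(\mathcal N(1/F))\le\varrho$.

At $w=1/F$, the matrix $\cL$ is singular and $\mathcal B$ is finite. So $\cM=I-\mathcal B\cL$ has the eigenvalue $1$ there. The scalar factor has modulus $|F|^J\delta(F,G)$ at this point.
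\end{proof}

\subsection{Rediscretized Coarse Operators}

\begin{theorem}\label{ThmJacobi}
Consider the model problem with $p\ge1$, $m=2$ and either coarsening strategy.
\begin{enumerate}
\item[(a)] For all $\omega,\nu_1,\nu_2$ there is $\mu_0$ such that the Jacobi cycle has $\varrho\ge c\mu^{1/(2p)}$ for $\mu\ge\mu_0$.
\item[(b)] For $\mu\ge C$, every cycle with reach $J$ and the rediscretized coarse multiplier $G=R(2\zeta_H)$ has $\varrho\ge1-C(J+1)\mu^{-1/p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y=\mu^{-1/(2p)}$ and $\theta=y/\mu$, so that $\mu\theta^2=y^k$. Both $\zeta$ and $\zeta_H$ lie in $\HH$ and equal $\ii y+O(y^k)$. Lemma \ref{Dissipation} and Theorem \ref{Lobatto} give, for small $y$,
\[
1-|F|\asymp y^k,\qquad 1-|G|\asymp y^k,\qquad |F-G|\asymp y^{k-1}.
\]
For the last relation, note that $F-G=c_p(2-2^{k-1})(\ii y)^{k-1}+O(y^k)$ and $k\ge4$. Since $|1-\bar GF|\ge|F-G|$,
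\[
1-\delta(F,G)^2=\frac{(1-|F|^2)(1-|G|^2)}{|1-\bar GF|^2}\le Cy^2 .
\]
With $|F|^J\ge1-CJy^k$, Lemma \ref{Barrier} proves (b).

For (a), choose $w=\bar G/|G|$, so that $1-wG\asymp y^k$. From here on the $O$-constants may depend on $\omega$ and $\nu$. Let $X(\zeta)=\mathbf P^T\cL\cS^\nu\mathbf P$, formed with the single spatial eigenvalue $\zeta$. For semi-coarsening, $\mathcal P^*\cL\cS^\nu\mathcal P=X(\zeta_H)$. For full coarsening,
\[
\mathcal P^*\cL\cS^\nu\mathcal P=\cos^2(\theta/2)X(\zeta)+\sin^2(\theta/2)X(\zeta')=X(\zeta_H)+O(y^k).
\]
Indeed, $X$ is analytic near $0$, and $X(\zeta')=O(\mu)$ because $\cS$ is bounded on $\HH$. In both cases \eqref{JacobiSymbol} and \eqref{SM} yield
\begin{equation}\label{trace}
\tr\cM=-\frac{w}{1-wG}\,\psi^TX(\zeta_H)\phi+O(1).
\end{equation}

In the rest of the proof, $\cL$ stands for $\cL(\zeta_H,w)$. The polynomial $\phi_0(t)=\sum_{j\le p}(-2\zeta_Ht)^j/j!$ satisfies
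\[
\mathbf A_H\phi_0=\mathbf M(\phi_0'+2\zeta_H\phi_0)+\mathbf e_-=\mathbf e_-+O(y^{p+1}),
\]
so $\phi=\phi_0+O(y^{p+1})$. The vector $\cL\mathbf P\phi$ is made up of the weighted residuals $\frac12\phi'+\zeta_H\phi$ at the fine nodes and of the jumps. The jump at the midpoint is zero, and the other one is $\phi(0)-w\phi(1)=1-wG+O(y^{p+1})$. Hence $\cL\mathbf P\phi=O(y^{p+1})$.

Reversing the order of the nodes turns $\mathbf A_H$ and $\cL$ into their transposes and commutes with $\mathbf P$. Thus $\psi(t)=\phi(1-t)$ and $\psi^T\mathbf P^T\cL=O(y^{p+1})$. By \eqref{Y} we have $\cL\cS^\nu=\cL-\cL\mathcal Y\cL$, and therefore
\[
\psi^TX(\zeta_H)\phi=\psi^T\mathbf P^T\cL\mathbf P\phi+O(y^k).
\]

Let $\mathcal Q_1$ be the LGL rule on $[0,1]$, and $\mathcal Q_2$ the composite rule on the two halves. Both are exact for degree $2p-1$. So the derivative and jump terms of $\mathbf P^T\cL\mathbf P$ and $\cL_H$ agree, and
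\[
\psi^T\mathbf P^T\cL\mathbf P\phi=\psi^T\cL_H\phi+2\zeta_H(\mathcal Q_2-\mathcal Q_1)(\psi\phi).
\]
The first term is $G(1-wG)=O(y^k)$. The rule $\mathcal Q_1$ has a nonzero error on $t^{2p}$, and the error of $\mathcal Q_2$ is $2^{-2p}$ times as large. The coefficient of $t^{2p}$ in $\psi\phi$ is $(-1)^p(2\zeta_H)^{2p}/(p!)^2+O(y^{2p+1})$. So the second term has modulus $\asymp y^{k-1}$. Now \eqref{trace} gives $|\tr\cM|\ge c/y-O(1)$. As $\cM$ has at most $4(p+1)$ rows, (a) follows.
\end{proof}

This does not contradict the computations in \cite{VBLG}. For $p=1$ and $\mu=800$, the frequency in the proof is $\theta\approx4\cdot10^{-5}$, whereas the smallest positive frequency on $1024$ cells is about $6\cdot10^{-3}$.

\subsection{Optimal Degree of the Coarse Operator}

We now let the coarse multiplier be any rational function of $\zeta$. A Runge-Kutta method with $s$ stages, for example, gives a function of degree at most $s$.

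\begin{theorem}\label{ThmDegree}
Consider the model problem with $p\ge0$ and $m\ge2$, and let $0<q<1$.
\begin{enumerate}
\item[(a)] For every $J\ge0$ there is $\mu_0=\mu_0(p,m,q,J)$ with the following property. Suppose that, at one CFL number $\mu\ge\mu_0$, a cycle with reach $J$ has $\varrho\le q$, and that its coarse multiplier is a rational function of $\zeta$ of degree $s$. Then
\[
s+1\ge c\min\Bigl\{m,\ m^{1-1/k}\Bigl(\frac{\log(1/q)}{J+1}\Bigr)^{1/k}\Bigr\}.
\]
\item[(b)] If $q\le1/2$, there is a two-level reduction cycle, of reach $1$, with $\varrho\le q$ for all $\mu>0$. Its coarse multiplier is a rational function of $\zeta$, independent of $\mu$, of degree
\[
s\le C\min\bigl\{m,\ m^{1-1/k}(\log(1/q))^{1/k}\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma \ref{Dissipation} and $R'(0)=-1$, there are $y_1,C_1>0$, depending only on $p$, such that $\log|R(\ii y)|\ge-C_1y^k$ and $\arg R(\ii y)\le-y/2$ on $[0,y_1]$. Put
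\[
y_0=\min\Bigl\{y_1,\Bigl(\frac{\log(1/q)}{2C_1(J+1)m}\Bigr)^{1/k}\Bigr\}.
\]
With $y=2\mu\tan(\theta/2)$, formula \eqref{zeta} reads $\zeta=\ii y/(1+\ii y/(2\mu))$. This tends to $\ii y$ uniformly on $[0,y_0]$ as $\mu\to\infty$. For $\mu\ge\mu_0$ we therefore have $|F|^{J+1}>q$ on $[0,y_0]$, and the continuous argument of $F$ goes from $0$ to at most $-my_0/3$.

On $(0,y_0]$, Lemma \ref{Barrier} gives $\delta(F,G)<|F|$. By the identity
\[
|F-G|^2-|F|^2|1-\bar GF|^2=(1-|F|^2)\bigl((1+|F|^2)|G|^2-2\re(G\bar F)\bigr),
\]
this implies $\re(G\bar F)>0$. There are $\lfloor my_0/(3\pi)\rfloor$ successive points in $(0,y_0]$ at which $F$ is real with alternating signs. At these points $\re G$ alternates as well. But $\re G$ is a real rational function of $y$ without real poles, and its numerator has degree at most $2s$. Hence $2s\ge my_0/(3\pi)-2$.

(b) Put $\varepsilon=q/2$, and let $n$ be as in Lemma \ref{Pade}. Take for $g_1$ the function of that lemma if $n<m$, and $g_1(r)=r^m$ otherwise. The degree of $G=g_1\circ R$ is $(p+1)\min\{n,m\}$, and $\log(4/\varepsilon)\le4\log(1/q)$. We have $|F-G|\le\varepsilon(1-|F|)$, and thus $1-|G|\ge(1-\varepsilon)(1-|F|)$. Corollary \ref{TwoLevel} gives $\varrho\le\varepsilon/(1-\varepsilon)\le q$.
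\end{proof}

For fixed $p$ and $J\ge1$, and for $q\le1/2$, the two bounds match up to constants in both $m$ and $q$.

\section{Multigrid Analysis}\label{SecMultigrid}

We return to the initial value problem with a general energy stable operator, and coarsen by a factor of two until one slab is left. By causality, appending slabs does not change the solution on the earlier ones. So we may assume that $N$ is a power of two.

\begin{theorem}\label{ThmV}
Let $p\ge0$ and $0<q<1$. There are rational functions $g_1,g_2,\dots$ and a constant $C_{p,q}$, depending only on $p$ and $q$, with the following property. For every time-independent energy stable $A$, every $\Delta t>0$ and every $N=2^{\ell_*}$, the reduction V-cycle with $m=2$ satisfies
\begin{equation}\label{main}
\max_{1\le n\le N}\bigl\|U_n-U_n^{(j)}\bigr\|\le q^j\sum_{n=1}^N\bigl\|(f-LU^{(0)})_n\bigr\|,\qquad j=0,1,2,\dots
\end{equation}
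One cycle takes at most $C_{p,q}N$ slab solves and vector operations. The solves can be arranged in at most $C_{p,q}\log(2N)$ rounds.
\end{theorem}

The scalar part of the proof extends the two-level maximum norm estimate of \cite{GV} by means of Lemma \ref{Inverse}.

\begin{proof}
Put $\varepsilon_0=0$ and $\varepsilon_\ell=q/(6\ell(\ell+1))$ for $\ell\ge1$, so that $\sum_\ell\varepsilon_\ell=q/6$. If $2^\ell\ge C_0/\varepsilon_\ell$, let $g_\ell$ be the $\varepsilon_\ell$-approximation of $r^{2^\ell}$ from Lemma \ref{Contour}. On the finitely many other levels, let $g_\ell(r)=r^{2^\ell}$.

\emph{Scalar estimate.} Let $Z=\zeta\in\HH\setminus\{0\}$ and $r=R(\zeta)$, so that $|r|<1$. Since $|g_{\ell-1}(r)|\le1$,
\[
|E_\ell|\le2\bigl|g_{\ell-1}(r)-r^{2^{\ell-1}}\bigr|+\bigl|r^{2^\ell}-g_\ell(r)\bigr|
\le(2\varepsilon_{\ell-1}+\varepsilon_\ell)\bigl(1-|r|^{2^\ell}\bigr).
\]
The matrix $T=L^{-1}\Gamma$ acts by
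\[
(TV)_n=\sum_{\ell=1}^{\ell_*}E_\ell\sum_{1\le i\le n/2^\ell}r^{\,n-i2^\ell}V_{(i-1)2^\ell}.
\]
In the maximum row sum norm we obtain
\[
\|T\|_\infty\le\sum_{\ell=1}^{\ell_*}\frac{|E_\ell|}{1-|r|^{2^\ell}}\le3\sum_\ell\varepsilon_\ell=\frac q2 .
\]
By Lemma \ref{Inverse}, $I-B_0L=(I+T)^{-1}T$, so $\|I-B_0L\|_\infty\le q$. The entries of $L^{-1}$ are at most $1$ in modulus. Hence every entry of $(I-B_0L)^jL^{-1}$ is at most $q^j$ in modulus. By continuity this also holds at $\zeta=0$.

\emph{General $A$.} By the definition of the cycle, each of these entries is a polynomial in the functions $g_\ell\circ R$. It is therefore a rational function of $\zeta$, and it is bounded by $q^j$ on $\HH$. The corresponding block of $(I-B_0L)^jL^{-1}$ is this function evaluated at $Z$. By Theorem \ref{Neumann}, every block has norm at most $q^j$. Since
\[
U-U^{(j)}=(I-B_0L)^jL^{-1}(f-LU^{(0)}),
\]
this proves \eqref{main}.

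\emph{Cost.} The residual takes one round of at most $N$ solves. Each level $\ell<\ell_*$ applies $\Phi_\ell$ in two batches of at most $N/2^{\ell+1}$ independent products, and $L_{\ell_*}=I$. A level with $g_\ell(r)=r^{2^\ell}$ thus takes at most $N$ solves in $2^{\ell+1}$ rounds. The set of these levels depends only on $p$ and $q$. Every other level takes $2(k+1)$ rounds, and by Lemma \ref{Contour} their total work is at most
\[
CN\sum_{\ell\ge1}2^{-\ell/k}\varepsilon_\ell^{-1/k}\log(2^{\ell+1}/\varepsilon_\ell)\le C_{p,q}N .\qedhere
\]
\end{proof}

For $b=0$ and $U^{(0)}=0$, the right-hand side of \eqref{main} is at most $q^j\|u(0)\|$. The values at the other LGL nodes, recovered from $U^{(j)}$, satisfy \eqref{main} up to a factor depending only on $p$. This follows from Theorem \ref{Neumann}, since $(\mathbf K+\zeta\mathbf M)^{-1}\mathbf e_-$ is bounded on $\HH$. For the model problem, \eqref{slab} is cyclic block bidiagonal with blocks of size $p+1$. On $N_x$ cells, one cycle then takes $O(NN_x)$ arithmetic operations at every CFL number.

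\section{Conclusions}\label{SecConclusions}

For DG-SEM of degree $p\ge1$, the good two-grid factors seen on fixed grids at high CFL numbers do not persist on all grids. The obstruction is the rediscretized coarse operator, and no smoother or transfer of bounded reach removes it. For such cycles, robustness in the CFL number requires a rational coarse propagator of degree of order $m^{(2p+1)/(2p+2)}$, and this degree suffices. Since it grows more slowly than $m$, there is a V-cycle with linear work and any prescribed convergence rate for all linear, time-independent, energy stable spatial discretizations.

The analysis assumes a uniform time step and exact slab solves, which involve a complex parameter on the coarse levels. The V-cycle does not coarsen in space. The constants in section \ref{SecCoarse} are large and have not been optimized, and we make no claim about running times, in particular in comparison with $\alpha$-circulant methods. Theorem \ref{ThmJacobi} does not cover $p=0$.

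\end{document}
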